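# Exact posterior contraction rates for the local Dirichlet process

Claude

*Autonomous unpublished manuscript*

**Abstract** The local Dirichlet process (lDP) builds predictor-dependent random measures from stick-breaking components that are active only within a fixed distance of their locations. Its sample paths are discontinuous, which suggests that it should be efficient only for rough conditional densities. We determine, up to logarithmic factors, the posterior contraction rate of lDP location-scale mixtures of normals with cubic neighborhoods. For a $\beta$-smooth conditional density depending on $d$ predictors, the rate is the slower of the minimax rate $n^{-\beta/(2\beta+d+1)}$ and a barrier that does not depend on the dimension. The barrier is $n^{-2/5}$ for linear regression kernels and $n^{-1/3}$ for kernels free of the predictors. Hence the posterior is adaptively minimax exactly up to smoothness $2(d+1)$ and $d+1$, respectively, for every fixed neighborhood size. Beyond these thresholds the lower bound holds at every nondegenerate true density. The barrier also applies to the average predictive risk, for neighborhoods defined by any norm.

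**Keywords** Adaptation · Conditional density · Dependent Dirichlet process · Discrepancy · Posterior contraction · Stick-breaking

## 1 Introduction

Dirichlet process (DP) mixtures of normals are supported by a detailed large sample theory. Under suitable priors they estimate a single density at nearly the minimax rate, whatever its smoothness (Ghosal and van der Vaart 2007; Shen et al. 2013). When the density changes with a predictor $x$, the corresponding model is

$$f(y|x)=\int k(y|x,\theta)\,G_x(\mathrm d\theta), \tag{1}$$

and a prior is needed for the collection $\{G_x\}$. Proposals include the dependent DP (MacEachern 1999), its order-based version (Griffin and Steel 2006) and the kernel stick-breaking process (Dunson and Park 2008).

Chung and Dunson (2011) introduced a particularly simple prior with DP marginals, the local Dirichlet process (lDP). Each stick-breaking component receives a random location, and $G_x$ uses the components located within distance $\psi$ of $x$. They valued the marginal property for its link to the theory of consistency and rates, and left that theory for the lDP open. They also suggested learning $\psi$ from the data.

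Support and consistency are now understood for several dependent stick-breaking priors (Barrientos et al. 2012; Pati et al. 2013; Norets and Pelenis 2014; Iturriaga et al. 2024). Adaptive rates at high smoothness have been obtained with priors that are smooth in $x$: splines (Shen and Ghosal 2016), finite mixtures with Gaussian gates (Norets and Pati 2017) and orthogonal polynomials (Norets and Petterson 2026). We know of no rate for the lDP. Its weights jump at the boundary of every neighborhood, and the usual theory for priors with jumps proceeds by partitioning the predictor space. That argument gives optimal rates only up to smoothness one for constant pieces (Ročková and van der Pas 2020). With $K$ linear pieces in dimension $d$ it gives approximation error $K^{-2/d}$ (Jiang and Tanner 1999), and so stops at smoothness two.

Three questions therefore arise: (1) whether the lDP attains minimax rates; (2) how much smoothness it can exploit; (3) whether $\psi$ must shrink or be learned. This article answers them for cubic neighborhoods, which for a single predictor is no restriction. With regression kernels the exponent of the rate is exactly

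$$\min\left\{\frac{\beta}{2\beta+d+1},\ \frac25\right\}$$

for every fixed $\psi$. With kernels free of $x$, $2/5$ is replaced by $1/3$. The range of adaptation thus grows with the dimension. The reason is that $K$ overlapping neighborhoods can achieve error $K^{-2}$, up to logarithms, in every dimension. Our construction uses the products in the stick-breaking formula to multiply step functions of different coordinates.

The closest precedent is the dimension-free rate $n^{-1/3}$ for regression on linear combinations of orthant indicators (Bibaut and van der Laan 2019; Fang et al. 2021). We use the same integral representation for kernels free of $x$. Those results concern signed sums of bounded variation, and give neither stick-breaking weights nor second order accuracy.

Section 2 specifies the model, and Sect. 3 states the rates. Section 4 contains the approximation results behind them. Sections 5 and 6 give examples and a discussion. All proofs are in the Appendix.

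## 2 Local Dirichlet process mixtures

### 2.1 The prior

Let $\mathcal X=[0,1]^p$, and fix a norm $\|\cdot\|$ and a radius $\psi>0$. Let $H$ be uniform on the set of points within distance $\psi$ of $\mathcal X$. The precision $\alpha$ is either fixed or has a gamma prior. Given $\alpha$, draw independently $\Gamma_h\sim H$, $V_h\sim\mathrm{Beta}(1,\alpha)$ and $\theta_h\sim G_0$ for $h\ge1$. Put

$$T_h(x)=\prod_{l\le h}\{1-V_l\,1(\|x-\Gamma_l\|<\psi)\},\qquad p_h(x)=T_{h-1}(x)-T_h(x).$$

Then $G_x=\sum_hp_h(x)\delta_{\theta_h}$ is the lDP. Writing $\phi_\sigma$ for the $N(0,\sigma^2)$ density, we study

$$f(y|x)=\sum_{h=1}^\infty p_h(x)\,\phi_{\sigma_h}(y-a_h-b_h'x). \tag{2}$$

The kernels have *degree* $r=1$ if $\theta=(a,b,\log\sigma)$, and degree $r=0$ if $b=0$ and $\theta=(a,\log\sigma)$. In both cases $G_0$ is a nondegenerate normal distribution. The resulting prior $\Pi$ does not depend on the sample size.

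### 2.2 Conditions on the true density

The data $D_n=\{(x_i,y_i)\}_{i\le n}$ are iid with density $f_X(x)f_0(y|x)$, where $f_X$ is bounded away from zero and infinity on $\mathcal X$. Expectation under this law is $E_0$. We use

$$d_H^2(f,f_0)=\iint(\sqrt f-\sqrt{f_0})^2f_X\,\mathrm dy\,\mathrm dx,\qquad \mathrm{KL}(f_0,f)=\iint f_0\log(f_0/f)\,f_X\,\mathrm dy\,\mathrm dx.$$

Let $F_0(y|x)$ be the true conditional distribution function and $C^\beta$ the Hölder space. For integer $\beta$, derivatives of order $\beta-1$ are required to be Lipschitz.

**Condition 1** For some $\beta>0$, $1\le d\le p$ and $L\ge1$, $f_0$ depends on at most $d$ coordinates of $x$, and

(a) $\|\log f_0\|_{C^\beta(\mathcal X\times[-t,t])}\le Lt^L$ for all $t\ge1$;

(b) $f_0(y|x)\le L\exp(-|y|^{1/L})$;

(c) $\min\{F_0(y|x),1-F_0(y|x)\}\le L(1+|y|)^Lf_0(y|x)$.

Denote this class by $\mathcal F(\beta,d,L)$. Conditions of this type were used for a single density by Kruijer et al. (2010). For large $L$ the class contains the standard perturbations of a normal density on a compact set, so the minimax benchmark is $n^{-\beta/(2\beta+d+1)}$ (Yang and Barron 1999; Efromovich 2007).

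For lower bounds we exclude densities whose dependence on $x$ might be captured by the kernels alone.

**Condition 2** The density $f_0$ satisfies Condition 1(b). On some ball in $\mathcal X$, the function $m_0(x)=\int w(y)f_0(y|x)\,\mathrm dy$ has a continuous, nonvanishing derivative of order $r+1$ in some fixed direction. Here $w$ is some bounded function if $r=0$, and $w(y)=y$ if $r=1$.

Under Condition 1 with $\beta>r+1$, this says only that $f_0$ depends on $x$ when $r=0$, and that the regression function is not affine when $r=1$.

## 3 Rates of contraction

### 3.1 Adaptation

Let $\gamma_r=(r+1)/(2r+3)$, so that $\gamma_0=1/3$ and $\gamma_1=2/5$.

**Theorem 1** *Let $\|\cdot\|$ be the maximum norm, and put $\gamma=\min\{\beta/(2\beta+d+1),\gamma_r\}$. For all $\psi,\beta,d,L$ there is a constant $C$ such that*

$$\sup_{f_0\in\mathcal F(\beta,d,L)}E_0\,\Pi\{d_H(f,f_0)>n^{-\gamma}(\log n)^C\mid D_n\}\to0.$$

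The two exponents in the minimum coincide at $\beta=(r+1)(d+1)$. Up to this smoothness the posterior is minimax within a logarithmic factor. It adapts to $\beta$ and to the set of relevant predictors, although the prior has neither a bandwidth to be learned in $x$ nor a variable selection step.

### 3.2 Saturation

Further smoothness brings no gain.

**Theorem 2** *Let $\|\cdot\|$ be the maximum norm. If $f_0$ satisfies Condition 1 with $\beta\ge(r+1)(d+1)$ and Condition 2, then for some $C$,*

$$E_0\,\Pi\{n^{-\gamma_r}(\log n)^{-C}\le d_H(f,f_0)\le n^{-\gamma_r}(\log n)^{C}\mid D_n\}\to1.$$

Theorem 2 concerns posterior draws. One might hope to pass the barrier by averaging the draws, which smooths out their jumps, or by using neighborhoods of another shape. Let $\bar f_i=\int f\,\mathrm d\Pi(f|D_i)$ be the predictive density.

**Theorem 3** *For any norm, any $\psi$ and any $f_0$ satisfying Condition 2, there is a constant $C$ such that, for large $n$,*

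$$\frac1n\sum_{i=0}^{n-1}E_0\,\mathrm{KL}(f_0,\bar f_i)\ge n^{-2\gamma_r}(\log n)^{-C}.$$

### 3.3 A common precision

In their computations, Chung and Dunson (2011) gave all regression kernels the same precision $\tau$. The barrier is unchanged for this version.

**Theorem 4** *In (2), let $\sigma_h=\tau^{-1/2}$ for all $h$, with an independent gamma prior on $\tau$ and a nondegenerate normal $G_0$ for the coefficients. Then Theorem 3 holds, and Theorem 1 holds for $\beta\le d$. If $\|\cdot\|$ is the maximum norm and $f_0$ satisfies Condition 2, and Condition 1 for every $\beta$ with some $L=L(\beta)$, then for every $\iota>0$,*

$$E_0\,\Pi\{n^{-\gamma_r-\iota}\le d_H(f,f_0)\le n^{-\gamma_r+\iota}\mid D_n\}\to1.$$

## 4 Finite approximation

### 4.1 Approximation by overlapping neighborhoods

Let $N$ be large, $\lambda=\log N$ and $\varepsilon=N^{-\beta}$. Constants $c,C>0$ may change from line to line, and in this subsection they are uniform over $\mathcal F(\beta,d,L)$. We write $A\preceq B$ if $A\le\lambda^CB$ for all large $N$.

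A number is *negligible* if it is $O(N^{-D})$ for every $D$. A function $e(x,y)$ is negligible if $\sup_x\int|e|\,\mathrm dy$ is. An error is *admissible* if its absolute value is at most $\lambda^C\varepsilon f_0$ plus a negligible function. Since $(\sqrt f-\sqrt{f_0})^2\le\min\{|f-f_0|,(f-f_0)^2/f_0\}$, a conditional density $f$ with admissible error has $d_H(f,f_0)\preceq\varepsilon$.

We suppress the irrelevant coordinates and take $x\in[0,1]^d$. Inequalities between vectors are coordinatewise, and null sets of $x$ are ignored.

**Definition 1** A *layer* $(q,v,k)$ consists of a corner $q\in[0,1]^d$, a number $v\in[0,1]$ and a finite mixture $k$ of kernels. In a finite *list* of layers, layer $h$ has weight

$$p_h(x)=v_h1(x\le q_h)\prod_{l<h}\{1-v_l1(x\le q_l)\}.$$

The list is *complete* if the weights sum to one, and its density is then $\sum_hp_hk_h$. The *size* of a mixture or a list is its number of kernels, counted with repetition. All kernels must satisfy $|a|+|b|\preceq1$ and $|\log\sigma|\le2\lambda$.

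We first write $f_0$ locally as a mixture $g$ of small size plus corrections at successive scales. Multiscale normal expansions were used in regression by Naulet and Rousseau (2017). The important feature here is (iii): when $r=1$, rounding $x$ in the coefficients causes only a second order error.

**Lemma 1** *Let $f_0\in\mathcal F(\beta,d,L)$. If $r=0$, put $s=\beta$. If $r=1$, assume $\beta>2$ and put $s=\lfloor\beta\rfloor-1$. Fix $C_0>0$. There are a dyadic $\delta$ with $1/\delta\preceq1$ and an integer $J$ with $N\le2^J\preceq N$ such that each dyadic cube $P$ of side $\delta$ has the following expansion. There is a mixture $g$ of size $\preceq1$. For each $0\le\ell\le J$ there are probability weights $\pi_{\ell j}$, mixtures $k_{\ell j}$ of total size $\preceq2^\ell$ whose kernels have $\sigma\le2^{-\ell}$, and smooth functions $c_{\ell j}$ on $P$. For $x\in P$:*

*(i) $g_\ell-g$ and $(g-3f_0)_+$ are negligible, where $g_\ell=\sum_j\pi_{\ell j}k_{\ell j}$;*

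*(ii) $|\partial^\nu c_{\ell j}|\le A_\ell2^{(\ell+1)|\nu|}$ for all $\nu$, where $A_\ell=\min(\lambda^{-C_0},\lambda^C2^{-\ell s})$;*

*(iii) $f_0(y|x)$ differs by an admissible error from*

$$g(y|x)+\sum_{\ell,j}\pi_{\ell j}\,c_{\ell j}(\bar x)\,\{k_{\ell j}(y|x)-g(y|x)\}, \tag{3}$$

*where $\bar x=x$ if $r=0$, and $\bar x$ is any point of $P$ with $\|\bar x-x\|_\infty\le\varepsilon^{1/2}$ if $r=1$.*

The main step is to turn this signed expansion into stick-breaking weights without using more than the minimax number of components.

**Theorem 5** *Let $f_0\in\mathcal F(\beta,d,L)$ with $\beta\le(r+1)(d+1)$. There is a complete list of size $\preceq N^{d+1}$ whose density $f^*$ satisfies $d_H(f^*,f_0)\preceq N^{-\beta}$.*

For $r=1$, the list reproduces (3) on a grid with about $\varepsilon^{-d/2}$ cells. At the threshold smoothness its size is only about $\varepsilon^{-1/2}$. A layer carrying $g$ contributes nothing to $f^*-g$ directly, but it multiplies the contributions of all later layers by a step function. Placing such layers between two corrections of opposite sign leaves the product of the correction and a step function. Doing this once for each coordinate produces products of $d$ step functions, at a cost that is additive in their numbers of steps.

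**Lemma 2** *Let $\|\cdot\|$ be the maximum norm and $f_0\in\mathcal F(\beta,d,L)$. Suppose a complete list of size $\preceq K_N$, where $1\le K_N\le N^C$, satisfies $d_H(f^*,f_0)\preceq\varepsilon$. Then for some $C$,*

$$-\log\Pi\{\mathrm{KL}(f_0,f)\le\lambda^C\varepsilon^2\}\preceq K_N.$$

### 4.2 Truncation bounds

The next two lemmas hold for any norm. For $1\le K\le n$, let $\mathcal E_K=\{\sup_xT_K(x)\le1/n\}$, and put $R_n=\prod_{i\le n}f(y_i|x_i)/f_0(y_i|x_i)$.

**Lemma 3** *We have $\Pi(\mathcal E_K^c)\le C\exp(-cK/\log n)$. For every $u>0$,*

$$E_0\Big(\int_{\mathcal E_K\cap\{d_H(f,f_0)\ge u\}}R_n\,\mathrm d\Pi\Big)^{1/2}\le\exp(CK\log n-nu^2/8).$$

**Lemma 4** *Under Condition 2, for large $n$, every $f$ in $\mathcal E_K$ satisfies*

$$d_H(f,f_0)\ge cK^{-(r+1)}(\log n)^{-2L}-C/n.$$

Lemma 4 is the source of the barrier. A line is cut into at most $2K+1$ pieces by $K$ convex neighborhoods, whatever the dimension. Theorem 5 shows that, up to logarithms, this and the size of the smoothness class are the only obstructions.

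## 5 Examples

Consider a finite mixture of nonlinear normal regressions,

$$f_0(y|x)=\sum_{j}w_j(x)\,\phi_{\sigma_j(x)}\{y-\mu_j(x)\},$$

with $\log w_j$, $\mu_j$ and $\log\sigma_j$ in $C^\beta$. Condition 1(a) holds because the map $(t_j)\mapsto\log\sum_je^{t_j}$ has bounded derivatives. Parts (b) and (c) follow from normal tail bounds.

Suppose these functions are infinitely differentiable and the mean is not affine. With regression kernels the exponent is then $2/5$, for separate or common precisions and for any number of predictors. With four predictors, a partition into linear pieces would give only $2/(4+d)=1/4$. In that dimension, model (2) is minimax up to smoothness ten.

The restriction on the mean cannot be dropped. If $f_0$ is a normal linear regression, one layer represents it exactly. Lemma 2 with $K_N=1$ and the proof of Theorem 1 then give the rate $n^{-1/2}$, up to logarithms.

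## 6 Discussion

Hard neighborhoods cost nothing in the exponent as long as the minimax rate is slower than $n^{-2/5}$, or $n^{-1/3}$ for kernels free of $x$. They prevent any faster rate. The radius $\psi$ does not affect the exponent, because early components can screen off all but a small corner of a later neighborhood.

Some cases remain open. For $p\ge2$ our upper bound uses the corners of the cube, and for Euclidean neighborhoods we prove only the barrier in Theorem 3. With a common precision we have not found the exact exponent at finite smoothness $\beta>d$. We have kept $G_0$ fixed and have not optimized the logarithmic factors, so the results do not indicate how to choose $\psi$ in small samples.

## Appendix

Throughout, $m=\lceil\lambda^2\rceil$ and $Y=\lambda^{2L}$. By Condition 1(b), $(1+y^2)f_0\,1(|y|>Y)$ is negligible.

We use the following form of Poisson summation. If $v$ is bounded with Fourier spectrum in $[-2/\sigma,2/\sigma]$, and $0<u\le\sigma/\lambda$, then

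$$\sup_a\Big|\sum_{t\in u\mathbb Z}u\,v(t)\phi_\sigma(a-t)-(v*\phi_\sigma)(a)\Big|\le e^{-\lambda^2}\|v\|_\infty. \tag{4}$$

Indeed, $v$ is entire of exponential type $2/\sigma$. Shifting the contour by $\lambda\sigma$ bounds the Fourier transform of $t\mapsto v(t)\phi_\sigma(a-t)$ at $2\pi j/u$ by $\|v\|_\infty\exp(2\lambda+\lambda^2/2-2\pi|j|\lambda^2)$. Summing over $j\ne0$ gives (4).

### Proof of Lemma 1

*Step 1: smoothing.* Let $W$ be a real Schwartz function on $\mathbb R^{d+1}$ whose Fourier transform $\hat W$ equals one on the unit ball and vanishes outside the ball of radius two. Put $W_t=t^{d+1}W(t\,\cdot)$. Then $\|w-w*W_t\|_\infty\le Ct^{-\beta}\|w\|_{C^\beta}$, and likewise for other Hölder exponents.

Let $I=[-8Y,8Y]$. Extend $\log f_0$ from $[0,1]^d\times I$ to $\mathbb R^{d+1}$ with $C^\beta$ norm $\preceq1$, and let $\Phi$ be the convolution of the extension with $W_N$. Define

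$$\tilde f(x,y)=\frac{e^{\Phi(x,y)}}{\int_Ie^{\Phi(x,t)}\mathrm dt},\qquad\tilde F(x,y)=\int_{-8Y}^y\tilde f(x,t)\,\mathrm dt.$$

Then $|\tilde f/f_0-1|\preceq\varepsilon$ on $[0,1]^d\times I$. Also $\|\log\tilde f\|_{C^\beta}\preceq1$, since derivatives of the logarithm of the denominator are polynomials in $\tilde f$-averages of products of derivatives of $\Phi$.

Take $\delta$ dyadic and within a factor two of $\lambda^{-C_1}$, with $C_1$ to be fixed in Step 3. Let $z$ be a corner of $P$, and let $P^+$ be the concentric cube of side $3\delta$. For large $C_1$, $\tilde f(x,y)/f_0(y|z)\to1$ uniformly on $P^+\times I$. Condition 1(c) therefore gives

$$\min(\tilde F,1-\tilde F)\preceq\tilde f\quad\text{on }P^+\times I. \tag{5}$$

*Step 2: slopes.* If $r=0$, let $\mathcal B=\{0\}$ and $u_0=\tilde f$.

If $r=1$, all derivatives of $\tilde f$ of order at most $s+1$ are $\preceq\tilde f$ in absolute value. For a derivative in $x$ of positive order,

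$$\partial^\nu\tilde F=\int_{-8Y}^y\partial^\nu\tilde f=-\int_y^{8Y}\partial^\nu\tilde f. \tag{6}$$

By (5), $|\partial^\nu\tilde F|\preceq\tilde f$ for $1\le|\nu|\le s+1$. Choose $1\le\kappa\preceq1$ with $|\partial_{x_i}\tilde F|\le\kappa\tilde f/(2d)$. Let $\mathcal B=\{\pm\kappa e_i:i\le d\}$, where $e_i$ are the coordinate vectors, and put

$$u_{\pm\kappa e_i}=\frac{\tilde f}{2d}\mp\frac{\partial_{x_i}\tilde F}{2\kappa}.$$

This is the flux splitting used in discrete kinetic schemes (Aregba-Driollet and Natalini 2000). It satisfies

$$u_b\ge\tilde f/(4d),\qquad\sum_bu_b=\tilde f,\qquad-\sum_bb\,\partial_yu_b=\nabla_x\tilde f.$$

In both cases define $U_b(x,a)=u_b\{x,a+b'(x-z)\}$ on $P^+\times[-7Y,7Y]$. Then $\|\log U_b\|_{C^s}\le\lambda^C$, with $C$ independent of $C_1$ once $C_1$ is large. For $x,\bar x$ as in (iii) and $|y|\le3Y$,

$$\sum_bU_b\{\bar x,y-b'(x-z)\}=\sum_bu_b\{\bar x,y-b'(x-\bar x)\}=f_0(y|x)\{1+O(\lambda^C\varepsilon)\}. \tag{7}$$

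For $r=0$ this follows from Step 1. For $r=1$, the middle expression and $\tilde f(x,y)$ have the same first order Taylor polynomial in $x$ at $\bar x$. Their second derivatives in $x$ involve only $\kappa$ and second derivatives of $\tilde f$, so the remainders are $\preceq\varepsilon\tilde f$.

*Step 3: the mixture $g$.* Define

$$g_b(a)=Z^{-1}\sum_{t\in(\delta/\lambda)\mathbb Z,\ |t|\le6Y}(\delta/\lambda)\,U_b(z,t)\,\phi_\delta(a-t),$$

where $Z$ makes $\sum_b\int g_b=1$. Over distances of order $\delta^{1/2}$, $\log U_b$ varies by at most $\lambda^C\delta^{\min(s,1)/2}$. The terms with $|t-a|>\delta^{1/2}$ have total Gaussian weight $O(e^{-1/(4\delta)})$, while $|\log U_b|\le\lambda^C$. Moreover, $Z$ is a Riemann sum for $\int_{-6Y}^{6Y}\tilde f(z,t)\,\mathrm dt$. Using (4) with $v=1$, we can therefore fix $C_1$ so that

$$|U_b/g_b-1|\le\lambda^{-C_0-1}\quad\text{on }P^+\times[-5Y,5Y]. \tag{8}$$

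By Condition 1(b), $g_b$ has negligible mass outside $[-2Y,2Y]$. Put $g(y|x)=\sum_bg_b\{y-b'(x-z)\}$. This mixture has size $\preceq1$, and (8) gives $g\le3f_0$ for $|y|\le3Y$.

*Step 4: frequency bands.* Choose $0\le\chi\le1$ equal to one on $P\times[-4Y,4Y]$, supported in $P^+\times[-5Y,5Y]$, and with $|\partial^\nu\chi|\le\lambda^{C|\nu|}$ for $|\nu|\le m$. It can be obtained by convolving an indicator $m+1$ times with the uniform density on a cube of side $\delta/(4m)$. Let $w_b=\chi\,(U_b/g_b-1)$.

On the support of $\chi$, for $1\le|\nu|\le m$,

$$|\partial^\nu g_b|\le\lambda^{C|\nu|}g_b,\qquad|\partial^\nu U_b|\le(\lambda^CN)^{|\nu|}U_b. \tag{9}$$

The first bound holds for each normal component, because the $i$th Hermite polynomial is bounded at $t$ by $(|t|+i)^i$.

For the second, Bernstein's inequality gives $|\partial^\nu\Phi|\preceq(2N)^{|\nu|}$. When $r=1$ it also gives $|\partial^\nu\partial_{x_i}\Phi|\preceq(2N)^{|\nu|}$. The combinatorial factors in the Leibniz and Faà di Bruno formulas are at most $m^{C|\nu|}\le\lambda^{3C|\nu|}$. Hence $\partial^\nu\tilde f$, and for $r=1$ also $\partial^\nu\partial_{x_i}\tilde f$, is bounded by $(\lambda^CN)^{|\nu|}\tilde f$. For $r=1$, the same bound for $\partial^\nu\partial_{x_i}\tilde F$ follows from (5) and (6). This proves (9).

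Consequently $\|w_b\|_\infty\le\lambda^{-C_0-1}$, $\|w_b\|_{C^s}\preceq1$, and the derivatives of $w_b$ of order $m$ are at most $(\lambda^CN)^m$. Thus $|\hat w_b(\xi)|\le(\lambda^CN/|\xi|)^m$, and we can choose $N\le2^J\preceq N$ so that $\|w_b-w_b*W_{2^J}\|_\infty$ is negligible.

Write $w_b*W_{2^J}=\sum_{\ell=0}^Jw_{b\ell}$, with $w_{b0}=w_b*W_1$ and $w_{b\ell}=w_b*(W_{2^\ell}-W_{2^{\ell-1}})$. The spectrum of $w_{b\ell}$ lies in $|\xi|\le2^{\ell+1}$, and

$$\|w_{b\ell}\|_\infty\le C\min(\lambda^{-C_0-1},\lambda^C2^{-\ell s}).$$

Put $\sigma_\ell=2^{-\ell}$. Obtain $v_{b\ell}$ from $w_{b\ell}$ by the Fourier multiplier $\exp(\sigma_\ell^2\xi_{d+1}^2/2)\hat W(\sigma_\ell\xi/2)$. Then $w_{b\ell}(x,\cdot)=v_{b\ell}(x,\cdot)*\phi_{\sigma_\ell}$. The multiplier is a dilation of a fixed smooth function with compact support, so $\|v_{b\ell}\|_\infty\le C\|w_{b\ell}\|_\infty\le A_\ell$.

*Step 5: the expansion.* Let $j=(b,t)$, where $b\in\mathcal B$, $t\in(\sigma_\ell/\lambda)\mathbb Z$ and $|t|\le6Y$. Set $c_{\ell j}(x)=v_{b\ell}(x,t)$. Bernstein's inequality gives (ii). Define the constant $\pi_{\ell j}$ and the conditional density $k_{\ell j}$ by

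$$\pi_{\ell j}k_{\ell j}(y|x)=(\sigma_\ell/\lambda)\,g_b(a)\,\phi_{\sigma_\ell}(a-t),\qquad a=y-b'(x-z).$$

A product of normal densities is a multiple of a normal density. Hence $k_{\ell j}$ is a mixture of $\preceq1$ kernels with slope $b$, intercepts $\preceq1$ in absolute value, and variance $(\delta^{-2}+\sigma_\ell^{-2})^{-1}$.

Apply (4), noting that lattice points with $|t|>6Y$ contribute negligibly. Taking $v=1$ shows that $g_\ell-g$ is negligible. Taking $v=v_{b\ell}(\bar x,\cdot)$ shows that, up to a negligible function,

$$g+\sum_{\ell,j}\pi_{\ell j}c_{\ell j}(\bar x)k_{\ell j}=\sum_bg_b(a)\{1+w_b(\bar x,a)\}\Big|_{a=y-b'(x-z)}.$$

The right side equals (7) for $|y|\le3Y$ and is negligible elsewhere. Integrating in $y$ gives $|\sum\pi_{\ell j}c_{\ell j}(\bar x)|\preceq\varepsilon$. Subtracting this multiple of $g$ is an admissible change, and yields (iii). Finally, normalizing the $\pi_{\ell j}$ at each level has a negligible effect. ∎

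### Proof of Theorem 5

If $r=1$ and $\beta\le2$, we use the construction for $r=0$ with all slopes zero. So Lemma 1 is available, and we take $C_0=2(d+1)^2+1$. The restriction $\beta\le(r+1)(d+1)$ will be used only to simplify the size bounds (12) and (14).

*Step 1: localization.* Choose a dyadic $\rho\le\delta$ within a factor two of

$$\lambda^{-C_2}\min\{1,N^{-1+s/((r+1)d)}\},$$

and put $n_\ell=\max(1,2^{\ell+1}\rho)$. For large $C_2$,

$$A_\ell\,n_\ell^{(r+1)d}\le\lambda^{-C_0},\qquad0\le\ell\le J. \tag{10}$$

This is immediate if $n_\ell=1$. Otherwise the left side is at most $\lambda^C\max\{1,N^{(r+1)d-s}\}\rho^{(r+1)d}$, with $C$ independent of $C_2$. Note also that $\rho N\ge1$ and $n_J\preceq\rho N$.

Order the dyadic cubes $Q$ of side $\rho$ lexicographically. For each we build a list with corners in the closure of $Q$, ending with the layer $(q,1,g)$ at its upper corner. We concatenate these lists in order. A layer belonging to $Q$ reaches only $Q$ and earlier cubes, and on the earlier cubes the stick is already exhausted. The lists can therefore be built separately.

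Fix $Q$ and rescale it to $[0,1]^d$, so that $|\partial^\nu c_{\ell j}|\le A_\ell n_\ell^{|\nu|}$. The density on $Q$ is $g+\sum_hp_h(k_h-g)$. We call the part of this sum due to a group of layers its *effect*.

*Step 2: attainable weights.* Let $\mathcal C$ be the cone of functions $w(x)=\mu\{q:q\ge x\}$, where $\mu$ is a finite positive measure on $[0,1]^d$. Its mass is $w(0)$. The cone is closed under products, since $1(x\le q)1(x\le q')=1(x\le q\wedge q')$.

Suppose that $1-S$ and $w$ belong to $\mathcal C$ and that $S(0)-w(0)\ge1/2$. Since $1/S=\sum_{i\ge0}(1-S)^i$,

$$\Lambda=\log\frac S{S-w}=\sum_{i\ge1}\frac{(w/S)^i}i\in\mathcal C,\qquad\Lambda(0)\le2w(0). \tag{11}$$

If the measures of $1-S$ and $w$ are carried by a finite product grid, so is that of $\Lambda$. Whenever the measure of $\Lambda$ has finite support, we can multiply the remaining stick by $e^{-\Lambda}$: for an atom of mass $t$ at $q$, use a layer with corner $q$ and $v=1-e^{-t}$.

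*Step 3: the case $r=0$.* A smooth function $c$ satisfies

$$c(x)=\sum_{I\subset\{1,\dots,d\}}\int_{[x_I,1]}(-1)^{|I|}\partial_Ic(t_I,1)\,\mathrm dt_I,$$

where $\partial_I$ differentiates once in each coordinate of $I$ and the other coordinates are set to one. Replacing each integrand by one gives $\omega(x)=\prod_i(2-x_i)$. Hence, with $B_\ell=A_\ell n_\ell^d$,

$$w_{\ell j}=\pi_{\ell j}(B_\ell\,\omega+c_{\ell j})\in\mathcal C.$$

By (10), $\sum w_{\ell j}(0)\le1/2$. Starting from $S=1$, subtract these functions in any order, and let $\Lambda_{\ell j}$ be the successive functions (11). Then

$$w_{\ell j}=(1-e^{-\Lambda_{\ell j}})\exp\Big(-\sum_{\text{earlier}}\Lambda\Big).$$

Aistleitner and Dick (2014, Theorem 1) proved that for every Borel probability measure on $[0,1]^d$ and every $M\ge1$ there are $M$ points whose empirical measure differs from it by at most $63\sqrt d\,(2+\log_2M)^{(3d+1)/2}/M$ on all axis-parallel boxes anchored at the origin. Apply this, after reflection and normalization, with $M=\lceil B_\ell/\varepsilon\rceil$. We obtain $\hat\Lambda_{\ell j}\in\mathcal C$ with at most $M$ atoms and $\|\hat\Lambda_{\ell j}-\Lambda_{\ell j}\|_\infty\preceq\pi_{\ell j}\varepsilon$.

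Realize each $\hat\Lambda_{\ell j}$ by layers carrying $k_{\ell j}$. Their total weight $\hat w_{\ell j}$ satisfies

$$|\hat w_{\ell j}-w_{\ell j}|\le|\hat\Lambda_{\ell j}-\Lambda_{\ell j}|+\Lambda_{\ell j}\sum_{\text{earlier}}|\hat\Lambda-\Lambda|\preceq\pi_{\ell j}\varepsilon.$$

The density of the list differs from (3) by

$$\sum_{\ell,j}(\hat w_{\ell j}-w_{\ell j})(k_{\ell j}-g)+\sum_\ell B_\ell\,\omega\,(g_\ell-g),$$

which is admissible by Lemma 1(i). Since $N^\beta\rho^{-d}\preceq N^{\max(\beta,d)}$, the total size over all cubes is

$$\preceq\rho^{-d}\sum_\ell2^\ell(1+B_\ell/\varepsilon)\preceq\sum_\ell2^\ell\big\{N^d+2^{-\ell\beta}N^{\max(\beta,d)}+2^{\ell(d-\beta)}N^\beta\big\}. \tag{12}$$

Every term is $\preceq N^{d+1}$ when $\beta\le d+1$.

*Step 4: separation of variables for $r=1$.* Choose a power of two $M$ with $\max(n_J,\rho\varepsilon^{-1/2})\le M\preceq\rho N^{\beta/2}$. Divide $Q$ into $M^d$ equal cells, and let $\bar x$ be the center of the cell containing $x$. Call the division of $Q$ into $n_\ell^d$ equal cells *grid $\ell$*. These grids are nested, and the division into $M^d$ cells refines them all.

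On each cell of grid $\ell$, expand $c_{\ell j}$ about the lower corner to total degree $m-1$, in local coordinates $t_i(x_i)\in[0,1]$. The coefficients are bounded by $A_\ell$. The remainder is at most $A_\ell d^m/m!$, which is negligible.

The step function $x_i\mapsto t_i(\bar x_i)^{\nu_i}$ has values in $[0,1]$ and total variation at most $2n_\ell$. It is therefore $3n_\ell$ times a difference of two nonincreasing functions with values in $[0,1]$, each constant on the $M$ intervals of the fine division.

Up to a negligible function, the sum in (3) is thus a sum of $R\le(J+1)(2m)^d\le\lambda^{2d+2}$ terms of the form

$$\mu_1(x_1)\cdots\mu_d(x_d)\,\Delta,\qquad\Delta=\sum_j\pi_{\ell j}\,\hat c_j(x)\,(k_{\ell j}-g). \tag{13}$$

Here each $\mu_i$ is a nonincreasing step function as above, and $\hat c_j$ is constant on the cells of grid $\ell$, with $|\hat c_j|\le(3n_\ell)^dA_\ell$. We treat the terms in order of nondecreasing $\ell$.

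*Step 5: forming the products.* Put $\eta=1/(2^{d+1}R)$. We keep the remaining stick in the form

$$S_0(x)\,S_1(x_1)\cdots S_d(x_d),$$

with all factors initially one. For $i\ge1$, $S_i$ is nondecreasing and constant on the $M$ fine intervals. The function $1-S_0$ lies in $\mathcal C$, with measure carried by the upper corners of the cells of the current grid. Two operations preserve this form.

*Operation $O_i$* replaces $S_i$ by $S_i-\eta\mu_i$. The ratio $1-\eta\mu_i/S_i$ is a nondecreasing step function with values in $(0,1]$. It is therefore a product of at most $M$ factors $1-v1(x_i\le q_i)$. We realize these by layers carrying $g$, whose other corner coordinates equal one. Their effect is zero.

*Operation $P_0^\pm$* replaces $S_0$ by $S_0-w_j$ for each $j$ in turn, using layers that carry $k_{\ell j}$, where

$$w_j=\pi_{\ell j}(B\,\omega_\ell\pm\eta^{-d}\hat c_j),\qquad B=\eta^{-d}(6n_\ell)^dA_\ell,\qquad\omega_\ell(x)=\sum_q1(x\le q).$$

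The last sum is over the upper corners of grid $\ell$. By inclusion and exclusion, $\hat c_j$ is a linear combination of the same indicators, with coefficients bounded by $2^d\|\hat c_j\|_\infty$. Hence $w_j\in\mathcal C$, and by Step 2 each replacement is realized exactly with at most $n_\ell^d$ layers. The effect of $P_0^\pm$ is

$$S_1\cdots S_d\,\{\pm\eta^{-d}\Delta+B\,\omega_\ell\,(g_\ell-g)\}.$$

The second summand is negligible, and we omit it below.

For $i=1,\dots,d$, define $P_i^\pm$ recursively as $P_{i-1}^\pm$, followed by $O_i$, followed by $P_{i-1}^\mp$. This sequence leaves $S_{i+1},\dots,S_d$ unchanged. We claim that its effect is

$$\pm\,\eta^{i-d}\,\mu_1\cdots\mu_i\,S_{i+1}\cdots S_d\,\Delta,$$

whatever the current values of $S_0,\dots,S_i$. The claim holds for $i=0$. Given the claim for $i-1$, the two parts of $P_i^\pm$ have effects that agree except for the factors $S_i$ and $-(S_i-\eta\mu_i)$. These factors add to $\eta\mu_i$, which proves the claim. In particular, $P_d^+$ has effect (13).

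It remains to check that the operations are allowed. Altogether we use at most $2^dR$ operations of each kind. So $S_i\ge1-2^dR\eta=1/2$ for $i\ge1$. Each $P_0^\pm$ lowers $S_0(0)$ by at most $2Bn_\ell^d$. By (10), the total decrease is at most

$$CR^{d+1}\max_\ell A_\ell n_\ell^{2d}\le C/\lambda<1/2.$$

Thus Step 2 applies throughout, and the list reproduces (3) up to a negligible function. Its total size over all cubes is

$$\preceq\rho^{-d}(n_J^d2^J+M)\preceq N^{d+1}+\rho^{1-d}N^{\beta/2}. \tag{14}$$

If $s\ge2d$, then $1/\rho\preceq1$, and $\beta/2\le d+1$ by assumption. If $s<2d$, then $\beta<s+2$ shows that the exponent of $N$ in the last term is

$$(d-1)\Big(1-\frac s{2d}\Big)+\frac\beta2<d+\frac s{2d}<d+1.$$

In both cases the size is $\preceq N^{d+1}$. ∎

### Proof of Lemma 2

A layer carrying a mixture is equivalent to consecutive layers with the same corner, each carrying one kernel. Within $\mathcal X$, an orthant $\{x\le q\}$ is, up to a null set, tiled by at most $\{1+1/(2\psi)\}^p$ disjoint cubes of side $2\psi$. Their centers lie in the support of $H$. Irrelevant coordinates are handled by taking $q_i=1$ and $b_i=0$. Giving these cubes the same $v$ and kernel represents $f^*$ by finitely many lDP components.

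In front of them, put a bounded number of cubes that still cover $\mathcal X$ when shrunk by half, each with $V=\varepsilon^2$ and the standard normal kernel. This changes $f^*$ by $O(\varepsilon^2)$ in $L_1$. We now have target values for $(\Gamma_h,V_h,\theta_h)$, $h\le K$, with $K\preceq K_N$.

Consider the event that all these parameters are within $N^{-D}$ of their targets. Restricting $\alpha$ to a compact interval of positive prior probability shows that this event has probability at least $\exp(-\lambda^CK)$.

On this event, all $K$ neighborhood indicators agree with their targets outside a set of $x$ of measure $O(KN^{-D})$. Where they agree, the weights, including the remaining stick, change by at most $2KN^{-D}$ in total. Each kernel changes by $O(N^{2-D})$ in $L_1$. For large $D$ we obtain $d_H(f,f_0)\preceq\varepsilon$.

The cubes in front ensure that $f(y|x)\ge c\varepsilon^2e^{-y^2}$ for every $x$. Hence $\log(f_0/f)\le C\lambda+y^2$. Now use

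$$f_0\log(f_0/f)-f_0+f\le C\{1+\log_+(f_0/f)\}(\sqrt{f_0}-\sqrt f)^2.$$

The region where $|y|\le Y$ or $f_0\le f$ contributes $\preceq d_H^2(f,f_0)$. On its complement the right side is at most $C(\lambda+y^2)f_0$, whose integral is negligible. ∎

### Proof of Lemma 3

Cover $\mathcal X$ by finitely many subsets of diameter less than $\psi/2$. Each lies entirely within distance $\psi$ of $\Gamma_h$ with probability at least $c_1>0$. If $\alpha\le t$, then $E\{(1-V_h)^t|\alpha\}=\alpha/(\alpha+t)\le1/2$. Markov's inequality gives

$$\Pi(\mathcal E_K^c)\le\Pi(\alpha>t)+Cn^t(1-c_1/2)^K.$$

Taking $t=c_1K/(4\log n)$ proves the first assertion.

For the second, we use the square-root summability argument of Walker (2004); see also Ghosal and van der Vaart (2007). For $h\le K$, partition the ranges of $\Gamma_h$ and $V_h$ into cells of side $n^{-2}$. On the unit cube around an integer vector $z$, the map from $\theta$ to its kernel is Lipschitz in $L_1(\mathrm dy)$, uniformly in $x$, with constant $Ce^{|z|}$. Divide this cube into at most $(Cn^2e^{|z|})^{p+2}$ cells of $L_1$ diameter $n^{-2}$. Because $G_0$ is normal, the sum of $G_0(\text{cell})^{1/2}$ over all cells is at most $n^C$.

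These cells induce a partition $\{\mathcal A_j\}$ of $\mathcal E_K$ with $\sum_j\Pi(\mathcal A_j)^{1/2}\le e^{CK\log n}$. Each part has integrated $L_1$ diameter $O(Kn^{-2}+n^{-1})$, and hence Hellinger diameter at most $C_3n^{-1/2}$.

If $u\le2C_3n^{-1/2}$, the assertion is trivial. Otherwise, a part meeting $\{d_H\ge u\}$ lies in a Hellinger ball at distance at least $u/2$ from $f_0$. Write

$$\int_{\mathcal A_j}R_n\,\mathrm d\Pi=\Pi(\mathcal A_j)\prod_{i\le n}\frac{\bar f_{j,i-1}(y_i|x_i)}{f_0(y_i|x_i)},$$

where $\bar f_{j,i-1}$ is the predictive density under the prior restricted to $\mathcal A_j$. Hellinger balls are convex, so the square root of each factor has conditional expectation at most $1-u^2/8$. Summing over $j$ completes the proof. ∎

### Proof of Lemma 4

Reassign the remaining weight $T_K(x)$ to the standard normal kernel. This gives a density $f'$ within $2/n$ of $f$ in $L_1$. Put $D(x)=\int|f'-f_0|\,\mathrm dy$ and $Y_n=(\log n)^{2L}$.

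Let $e$ be the direction in Condition 2, and take a closed cube inside the ball with an edge parallel to $e$. Each segment crossing this cube in direction $e$ splits into at most $2K+1$ intervals on which the mixing distribution of $f'$ is constant. We claim that, for points $x_j=x+jte$, $0\le j\le r+1$, in one such interval,

$$ct^{r+1}\le CY_n\sum_jD(x_j)+1/n. \tag{15}$$

If $r=0$, then $f'(\cdot|x_0)=f'(\cdot|x_1)$. So $ct\le|m_0(x_1)-m_0(x_0)|\le\|w\|_\infty\{D(x_0)+D(x_1)\}$.

If $r=1$, draw $(a,b,\sigma)$ from the common mixing distribution and an independent standard normal $Z$. The variables $Z_j=a+b'x_j+\sigma Z$ have densities $f'(\cdot|x_j)$ and satisfy $Z_0-2Z_1+Z_2=0$. Let $\tilde Z_j$ be the projection of $Z_j$ onto $[-Y_n,Y_n]$. Then

$$|E(\tilde Z_0-2\tilde Z_1+\tilde Z_2)|\le4Y_n\sum_j\Pr(|Z_j|>Y_n).$$

By Condition 1(b),

$$\Pr(|Z_j|>Y_n)\le D(x_j)+n^{-2},\qquad|E\tilde Z_j-m_0(x_j)|\le Y_nD(x_j)+n^{-2}.$$

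Since $|m_0(x_0)-2m_0(x_1)+m_0(x_2)|\ge ct^2$, (15) follows.

For an interval of length $l$, take $t=l/(r+2)$ and integrate (15) over $x$ in its first subinterval of length $t$. This gives $cl^{r+2}\le CY_n\int D+l/n$, where the integral is over the whole interval. By Jensen's inequality, the lengths on each segment satisfy $\sum l^{r+2}\ge cK^{-(r+1)}$. Sum over the intervals and integrate over the segments. The result follows because $f_X$ is bounded below and the $L_1$ distance is at most $2d_H$. ∎

### Proof of Theorems 1 and 2

We follow the prior mass approach of Ghosal et al. (2000), used for lower bounds by Castillo (2008). After enlarging $L$, we may replace $\beta$ by $\min\{\beta,(r+1)(d+1)\}$. Then $\gamma=\beta/(2\beta+d+1)$. Take $N=n^{1/(2\beta+d+1)}$. Theorem 5 and Lemma 2 give, uniformly over the class,

$$\Pi\{\mathrm{KL}(f_0,f)\le\zeta/n\}\ge e^{-\zeta},\qquad\zeta=n^{1-2\gamma}(\log n)^C. \tag{16}$$

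Let $\Pi'$ be the prior conditioned on this event. Jensen's inequality gives

$$\log\int R_n\,\mathrm d\Pi\ge-\zeta-\int(-\log R_n)_+\,\mathrm d\Pi'.$$

The last integral has expectation at most $\zeta+1$, since $E_0(\log R_n)_+\le E_0R_n\le1$. By Markov's inequality, $\int R_n\,\mathrm d\Pi\ge e^{-\zeta\log n}$ with probability $1-O(1/\log n)$. Therefore, for any event $\mathcal A$,

$$E_0\Pi(\mathcal A|D_n)\le O(1/\log n)+e^{(\zeta\log n)/2}\,E_0\Big(\int_{\mathcal A}R_n\,\mathrm d\Pi\Big)^{1/2}.$$

The last expectation is at most $\Pi(\mathcal A)^{1/2}$.

Take $K=\lceil\zeta\log^3n\rceil$ and $u^2=\zeta(\log n)^5/n$. By Lemma 3, the expected posterior probabilities of $\mathcal E_K^c$ and of $\mathcal E_K\cap\{d_H\ge u\}$ tend to zero uniformly. This proves Theorem 1.

In Theorem 2, $K$ equals $n^{1/(2r+3)}$ up to a logarithmic factor. The posterior concentrates on $\mathcal E_K$, where Lemma 4 gives the lower bound. ∎

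### Proof of Theorem 3

The chain rule for Kullback–Leibler divergence and Jensen's inequality give

$$\sum_{i<n}E_0\mathrm{KL}(f_0,\bar f_i)=-E_0\log\int R_n\,\mathrm d\Pi\ge-2\log E_0\Big(\int R_n\,\mathrm d\Pi\Big)^{1/2}.$$

Take $K=\lfloor n^{1/(2r+3)}(\log n)^{-C_4}\rfloor$. By Lemma 4, $d_H\ge u=cK^{-(r+1)}(\log n)^{-2L}$ throughout $\mathcal E_K$. For large $C_4$ we have $nu^2\ge K\log^2n$. Lemma 3 now yields

$$E_0\Big(\int R_n\,\mathrm d\Pi\Big)^{1/2}\le\Pi(\mathcal E_K^c)^{1/2}+e^{CK\log n-nu^2/8}\le Ce^{-cK/\log n}.$$

The cumulative risk is therefore at least $cK/\log n-C$. Division by $n$ gives the result. ∎

### Proof of Theorem 4

In Lemma 3, add the requirement $e^{-n}\le\tau\le n$ to $\mathcal E_K$. This removes prior mass at most $Ce^{-cn}$. Partition the range of $\log\tau$ into intervals of length $n^{-2}$. The Lipschitz constant of the kernel in its coefficients is now at most $C\sqrt n$, so the same bounds hold. Lemma 4 is unchanged, and Theorem 3 follows as before.

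For approximation, put $\sigma_*=2^{-J-1}$. Every kernel constructed in Lemma 1 has $\sigma\ge\sqrt2\sigma_*$. Write $\phi_\sigma=\phi_{\sigma_*}*\phi_{\sigma'}$, where $\sigma'\ge\sigma_*$. Replace the convolution by a normalized Riemann sum of mesh $\sigma_*/(2\lambda)$ over $[-\lambda\sigma,\lambda\sigma]$. The integrand is a multiple of a normal density with standard deviation at least $\sigma_*/2$, so (4) with $v=1$ shows that the error is negligible.

Each kernel is thereby replaced by $\preceq N\sigma$ kernels of scale $\sigma_*$. The mixture $g$, and the mixtures $k_{\ell j}$ of any one level together, now have size $\preceq N$. For $r=0$, the leading factor $2^\ell$ in (12) becomes $N$, which gives size $\preceq K_N=N^{1+\max(\beta,d)}$. For $r=1$ and $\beta\ge2d+2$, the last term in (14) is multiplied by $N$, which gives $K_N=N^{1+\beta/2}$.

In Lemma 2, require also that $|\tau-\sigma_*^{-2}|\le N^{-D}$. This has prior probability at least $\exp(-\lambda^CN^2)$, and $N^2\le K_N$. Replace the standard normal kernel in front by the uniform mixture of kernels of scale $\sigma_*$ centered on $\sigma_*\mathbb Z\cap[-Y,Y]$. Then $f\ge N^{-C}$ for $|y|\le Y$, and $f\ge N^{-C}\exp(-N^3y^2)$ elsewhere. The bound on the divergence is unchanged.

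Choose $N$ so that $nN^{-2\beta}=K_N$. The prior mass bound in (16) then holds with $\zeta=K_N(\log n)^C$. If $\beta\le d$, the construction with zero slopes has $K_N=N^{d+1}$, and Theorem 1 follows for either degree.

For large $\beta$, $K_N=N^{1+\beta/(r+1)}$, which is a power of $n$ whose exponent tends to $1/(2r+3)$ as $\beta\to\infty$. The proof of Theorems 1 and 2 places the posterior distance between $\zeta^{-(r+1)}$ and $(\zeta/n)^{1/2}$, up to logarithmic factors. Taking $\beta$ large enough proves the last assertion. ∎

## References

Aistleitner, C., Dick, J. (2014). Low-discrepancy point sets for non-uniform measures. *Acta Arithmetica, 163*, 345–369.

Aregba-Driollet, D., Natalini, R. (2000). Discrete kinetic schemes for multidimensional systems of conservation laws. *SIAM Journal on Numerical Analysis, 37*, 1973–2004.

Barrientos, A. F., Jara, A., Quintana, F. A. (2012). On the support of MacEachern's dependent Dirichlet processes and extensions. *Bayesian Analysis, 7*, 277–310.

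Bibaut, A. F., van der Laan, M. J. (2019). Fast rates for empirical risk minimization over càdlàg functions with bounded sectional variation norm. arXiv:1907.09244.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electronic Journal of Statistics, 2*, 1281–1299.

Chung, Y., Dunson, D. B. (2011). The local Dirichlet process. *Annals of the Institute of Statistical Mathematics, 63*, 59–80.

Dunson, D. B., Park, J.-H. (2008). Kernel stick-breaking processes. *Biometrika, 95*, 307–323.

Efromovich, S. (2007). Conditional density estimation in a regression setting. *The Annals of Statistics, 35*, 2504–2535.

Fang, B., Guntuboyina, A., Sen, B. (2021). Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation. *The Annals of Statistics, 49*, 769–792.

Ghosal, S., Ghosh, J. K., van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *The Annals of Statistics, 28*, 500–531.

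Ghosal, S., van der Vaart, A. W. (2007). Posterior convergence rates of Dirichlet mixtures at smooth densities. *The Annals of Statistics, 35*, 697–723.

Griffin, J. E., Steel, M. F. J. (2006). Order-based dependent Dirichlet processes. *Journal of the American Statistical Association, 101*, 179–194.

Iturriaga, A., Sing Long, C. A., Jara, A. (2024). On dependent Dirichlet processes for general Polish spaces. *Electronic Journal of Statistics, 18*, 2064–2134.

Jiang, W., Tanner, M. A. (1999). Hierarchical mixtures-of-experts for exponential family regression models: approximation and maximum likelihood estimation. *The Annals of Statistics, 27*, 987–1011.

Kruijer, W., Rousseau, J., van der Vaart, A. W. (2010). Adaptive Bayesian density estimation with location-scale mixtures. *Electronic Journal of Statistics, 4*, 1225–1257.

MacEachern, S. N. (1999). Dependent nonparametric processes. In *ASA Proceedings of the Section on Bayesian Statistical Science*. Alexandria: American Statistical Association.

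Naulet, Z., Rousseau, J. (2017). Posterior concentration rates for mixtures of normals in random design regression. *Electronic Journal of Statistics, 11*, 4065–4102.

Norets, A., Pati, D. (2017). Adaptive Bayesian estimation of conditional densities. *Econometric Theory, 33*, 980–1012.

Norets, A., Pelenis, J. (2014). Posterior consistency in conditional density estimation by covariate dependent mixtures. *Econometric Theory, 30*, 606–646.

Norets, A., Petterson, M. S. (2026). Adaptive Bayesian estimation of conditional densities based on orthogonal polynomials. arXiv:2610.39177.

Pati, D., Dunson, D. B., Tokdar, S. T. (2013). Posterior consistency in conditional distribution estimation. *Journal of Multivariate Analysis, 116*, 456–472.

Ročková, V., van der Pas, S. (2020). Posterior concentration for Bayesian regression trees and forests. *The Annals of Statistics, 48*, 2108–2131.

Shen, W., Ghosal, S. (2016). Adaptive Bayesian density regression for high-dimensional data. *Bernoulli, 22*, 396–420.

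Shen, W., Tokdar, S. T., Ghosal, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika, 100*, 623–640.

Walker, S. (2004). New approaches to Bayesian consistency. *The Annals of Statistics, 32*, 2028–2043.

Yang, Y., Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *The Annals of Statistics, 27*, 1564–1599.
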